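# A Compactness Proof of Consistency for Derivative Based Classifiers on Sampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossi and Villa showed that a classifier built on the $m$-order derivatives of smoothing splines reaches the Bayes risk of the underlying functional problem when the learning set grows and the sampling grid is refined. This paper gives a short proof of their theorem, based on the fact that a fine grid tells apart any two disjoint compact sets of curves. The proof needs no moment condition, no nested or uniform grids, and no restriction on the smoothing parameter.

## 1 Introduction

A spectrum is a smooth curve, of which a spectrometer records finitely many values. Functional Data Analysis [9] takes the curve as the object of study, and this makes it natural to classify spectra through their derivatives. The resulting classifier sees only pre-processed samples, yet its performance should be compared with the Bayes risk of the whole curves.

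Rossi and Villa [10, Theorem 2] proved that this risk is reached in the limit when the derivatives are those of smoothing splines. Their proof relies on the spline representation of Kimeldorf and Wahba [6] and on an error bound of Cox [2], which is replaced by one of Ragozin [8] in the extended version [11]. It then splits into two cases. Under a moment condition, it uses the continuity theorem of Faragó and Györfi [5]. For nested grids, it uses martingale convergence, as in [1, 15].

The shortest earlier treatment of non-nested observations that we know is the one given by Shikhman [12, Theorem 5.2] for a different learning problem. It starts from a convergent reconstruction of the curves. The regression function is approximated by a continuous one, through the regularity of measures and Urysohn's lemma, and a limit is then taken in the conditional expectations. For point samples, the Lusin–Souslin theorem identifies the relevant $\sigma$-algebras. An application to classification would also require a plug-in bound on the risk.

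All these arguments rebuild the curve from its samples and then show that the prediction problem is stable under the reconstruction error. This paper avoids both steps. By regularity of measures, the two decision regions of any classifier can be shrunk to compact sets at a small cost in probability. A fine grid separates those sets exactly, so the decision can be read from the samples. No approximation of curves, conditional expectation or convergence theorem is involved. The idea of separating compact subsets of the decision regions is borrowed from Steinwart's work on Support Vector Machines [13, 14], where a universal kernel does the separating. Our contribution is to let the sampling grid play this role.

Section 2 fixes the setting. Section 3 constructs the spline pre-processing, and Section 4 proves the theorem.

## 2 Setup and notation

Let $m\ge 1$ be an integer and let $\mathcal{H}^m$ be the Sobolev space of order $m$ on $[0,1]$. It is a separable Hilbert space for the norm $\|h\|^2=\sum_{j=0}^m\|D^jh\|_{L^2}^2$. Its elements are absolutely continuous, and the Cauchy–Schwarz inequality gives

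$$|h(t)-h(s)|=\Big|\int_s^t Dh\,\Big|\le |t-s|^{1/2}\,\|h\|. \tag{1}$$

In particular $|h(t)|\le |h(s)|+\|h\|$. Integrating over $s$ yields $|h(t)|\le 2\|h\|$, so point evaluations are continuous.

Let $(X,Y)$ be a random pair in $\mathcal{H}^m\times\{-1,1\}$. Classifiers are Borel maps, and the Bayes risk is

$$L^*=\inf_{\phi:\,\mathcal{H}^m\to\{-1,1\}}P(\phi(X)\ne Y).$$

For each $d$, a deterministic grid $\tau_d$ consists of points $0\le t_1<\dots<t_{|\tau_d|}\le 1$, and we write $h^{\tau_d}=(h(t_1),\dots,h(t_{|\tau_d|}))^T$. The learning set is $S_{n,\tau_d}=(X_i^{\tau_d},Y_i)_{i=1}^n$, where the $(X_i,Y_i)$ are independent copies of $(X,Y)$. A classifier $\phi_{n,\tau_d}$ learned from it has risk

$$L(\phi_{n,\tau_d})=P\big(\phi_{n,\tau_d}(X^{\tau_d})\ne Y\mid S_{n,\tau_d}\big).$$

Given $\lambda_d>0$, the smoothing spline of $\mathbf{x}\in\mathbb{R}^{|\tau_d|}$ is the function $h\in\mathcal{H}^m$ that minimizes

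$$\frac{1}{|\tau_d|}\sum_{l=1}^{|\tau_d|}(x_l-h(t_l))^2+\lambda_d\|D^mh\|_{L^2}^2. \tag{2}$$

The positive sequence $(\lambda_d)$ is arbitrary throughout the paper.

## 3 Smoothing splines and derivative based metrics

### 3.1 The metric on functions

Let $\mathbb{P}^{m-1}$ be the space of polynomials of degree less than $m$. As in [10], boundary conditions are given by a linear map $B:\mathcal{H}^m\to\mathbb{R}^m$ with $\operatorname{Ker}B\cap\mathbb{P}^{m-1}=\{0\}$, and curves are compared through

$$\langle u,v\rangle_{B}=\langle D^mu,D^mv\rangle_{L^2}+(Bu)^TBv. \tag{3}$$

This is an inner product,[^1] since $\langle h,h\rangle_B=0$ forces $h\in\operatorname{Ker}B\cap\mathbb{P}^{m-1}$.

[^1]: In [10], $\mathcal{H}^m$ carries the inner product (3), for which it is a reproducing kernel Hilbert space. By the closed graph theorem, two such structures on the same space of functions have equivalent norms. The Borel sets of [10] are therefore those of Section 2.

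### 3.2 The metric on sampled functions

Only one property of splines is needed. It is classical [6], and we include the usual variational proof.

**Lemma 1.** *If $|\tau_d|\ge m$, the criterion (2) has a unique minimizer $R\mathbf{x}$, and the map $R:\mathbb{R}^{|\tau_d|}\to\mathcal{H}^m$ is linear and one-to-one.*[^2]

[^2]: The value $|\tau_d|=m-1$ is allowed in [10], but the minimizer is then not unique. This has no effect on a limit in which $|\tau_d|\to\infty$.

*Proof.* Consider the continuous symmetric bilinear form

$$a(g,h)=|\tau_d|^{-1}(g^{\tau_d})^Th^{\tau_d}+\lambda_d\langle D^mg,D^mh\rangle_{L^2}.$$

The map $h\mapsto(h(t_1),\dots,h(t_m),D^mh)$ is a continuous linear bijection from $\mathcal{H}^m$ onto $\mathbb{R}^m\times L^2$. Indeed, the $m$-fold primitives of an $L^2$ function form a coset of $\mathbb{P}^{m-1}$, and exactly one of them takes $m$ prescribed values. The inverse map is continuous by Banach's theorem, so $a$ is an inner product whose norm is equivalent to $\|\cdot\|$. The Riesz representation theorem then gives a linear map $R$ such that

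$$a(R\mathbf{x},h)=|\tau_d|^{-1}\mathbf{x}^Th^{\tau_d}\qquad\text{for all }h\in\mathcal{H}^m. \tag{4}$$

By (4), the criterion (2) equals $a(h-R\mathbf{x},h-R\mathbf{x})$ plus a term that does not depend on $h$. Its unique minimizer is thus $R\mathbf{x}$. If $R\mathbf{x}=0$, applying (4) to a polynomial $h$ with $h^{\tau_d}=\mathbf{x}$ gives $\mathbf{x}=0$. ∎

It follows that $\langle R\mathbf{u},R\mathbf{v}\rangle_B=\mathbf{u}^T\mathbf{M}_{\tau_d}\mathbf{v}$ for a symmetric positive definite matrix $\mathbf{M}_{\tau_d}$. Let $\mathbf{M}_{\tau_d}=\mathbf{Q}_{\tau_d}^T\mathbf{Q}_{\tau_d}$ be its Cholesky decomposition. The pre-processing of [10] is the map

$$T_d:\mathcal{H}^m\to\mathbb{R}^{|\tau_d|},\qquad T_dx=\mathbf{Q}_{\tau_d}x^{\tau_d}.$$

It is derivative based: the Euclidean distance between $T_du$ and $T_dv$ equals the distance, for (3), between the smoothing splines of $u$ and $v$. We will use only two facts about it. The map $T_d$ is continuous and, since $\mathbf{Q}_{\tau_d}$ is invertible, $T_du=T_dv$ implies that $u-v$ vanishes on $\tau_d$.

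## 4 Consistency

### 4.1 Separation of compact sets

The grids are only required to fill the interval.

**Assumption 1.** *The quantity $\Delta_d=\max_{t\in[0,1]}\min_l|t-t_l|$ tends to $0$ as $d\to\infty$.*

When $|\tau_d|\to\infty$, this holds for the uniform grids of $[0,1]$ used in [10] and for the quasi-uniform grids of [11]. As $2\Delta_d|\tau_d|\ge1$, the assumption also ensures that $T_d$ is defined for all large $d$.

The next lemma rests on the simplest of the known bounds for functions with many zeros (see [7] for general ones).

**Lemma 2.** *Let $K$ and $K'$ be disjoint compact subsets of $\mathcal{H}^m$. Under Assumption 1, $T_d(K)$ and $T_d(K')$ are disjoint for all large $d$.*

*Proof.* The set $\{u-v:u\in K,\ v\in K'\}$ is compact and does not contain $0$. On this set, the continuous positive function $\|h\|_{L^2}/\|h\|$ is therefore bounded below by some $c>0$.

Suppose that $T_du=T_dv$ with $u\in K$ and $v\in K'$. Then $h=u-v$ vanishes on $\tau_d$, so (1) gives $|h(t)|\le\Delta_d^{1/2}\|h\|$ for every $t$. Hence $c\le\Delta_d^{1/2}$, which is false for large $d$. ∎

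### 4.2 Classifier approximation

The only probabilistic tool we need is Ulam's textbook theorem on the regularity of measures.

**Theorem 1** ([4, Theorem 7.1.4]). *Let $\mu$ be a Borel probability measure on a complete separable metric space. For every Borel set $A$ and every $\varepsilon>0$, there is a compact set $K\subset A$ with $\mu(A\setminus K)\le\varepsilon$.*

Together with Lemma 2, it shows that any decision on curves can be imitated on the samples.

**Corollary 1.** *Let $F$ be a finite set, let $\phi:\mathcal{H}^m\to F$ be Borel and let $\varepsilon>0$. Under Assumption 1, for all large $d$ there is a Borel map $\psi_d:\mathbb{R}^{|\tau_d|}\to F$ such that*

$$P\big(\psi_d(T_dX)\ne\phi(X)\big)\le\varepsilon.$$

*Proof.* Applying Theorem 1 to the law of $X$, choose compact sets $K_y\subset\phi^{-1}(y)$, $y\in F$, such that $P(X\notin\bigcup_yK_y)\le\varepsilon$. The sets $T_d(K_y)$ are compact, hence Borel. By Lemma 2, they are pairwise disjoint for large $d$. Let $\psi_d$ equal $y$ on $T_d(K_y)$ and a fixed element of $F$ elsewhere. Then $\psi_d\circ T_d=\phi$ on $\bigcup_yK_y$. ∎

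### 4.3 The consistency theorem

A multivariate classification algorithm is trained on $(\mathbf{Q}_{\tau_d}X_i^{\tau_d},Y_i)_{i=1}^n$. The classifier $\phi_{n,\tau_d}$ labels a sampled curve $\mathbf{x}$ by applying the learned rule to $\mathbf{Q}_{\tau_d}\mathbf{x}$. As in [10], the algorithm is supposed to solve its own finite dimensional problem.

**Assumption 2.** *For every large $d$, the algorithm is consistent for the pair $(T_dX,Y)$, that is,*

$$\lim_{n\to\infty}\mathbb{E}\big(L(\phi_{n,\tau_d})\big)=L_d^*:=\inf_{\psi:\,\mathbb{R}^{|\tau_d|}\to\{-1,1\}}P(\psi(T_dX)\ne Y).$$

This is automatic for a universally consistent algorithm (see [3] for examples). For other algorithms, it is what the additional, algorithm dependent hypotheses of [10, Theorem 2] are there to provide.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\lim_{d\to\infty}\lim_{n\to\infty}\mathbb{E}\big(L(\phi_{n,\tau_d})\big)=L^*.$$

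*Proof.* The inner limit is $L_d^*$. Every $\psi\circ T_d$ is a classifier on $\mathcal{H}^m$, so $L_d^*\ge L^*$. Conversely, let $\varepsilon>0$ and choose $\phi$ with $P(\phi(X)\ne Y)\le L^*+\varepsilon$. For all large $d$, Corollary 1 gives

$$L_d^*\le P(\psi_d(T_dX)\ne Y)\le P(\phi(X)\ne Y)+\varepsilon\le L^*+2\varepsilon.\qquad∎$$

This proves both cases of [10, Theorem 2] at once, without using either $\mathbb{E}\|D^mX\|_{L^2}^2<\infty$ or $\tau_d\subset\tau_{d+1}$. The decay of $\lambda_d$ and the linear independence between boundary conditions and point evaluations, both required in [10], are not used either.

The extensions mentioned in [10] follow in the same way. With finitely many classes, the proof is unchanged. For least squares regression with $\mathbb{E}Y^2<\infty$, read all risks as mean squared errors. For a Borel function $\phi$ with values in a finite set $F\subset\mathbb{R}$, Corollary 1 and the triangle inequality give, for large $d$,

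$$\sqrt{L^*}\le\sqrt{L_d^*}\le\sqrt{\mathbb{E}(\phi(X)-Y)^2}+\operatorname{diam}(F)\sqrt{\varepsilon}.$$

Such functions $\phi$ are dense in the $L^2$ space of the law of $X$, so $L_d^*\to L^*$. This recovers [11, Theorem 3].

Finally, Assumption 1 cannot be weakened. If it fails, there is an $r>0$ such that, for infinitely many $d$, some point $s_d\in[0,1]$ lies at distance at least $2r$ from $\tau_d$. If $s$ is a cluster point of the $s_d$, infinitely many grids avoid $(s-r,s+r)$. Take a nonzero $g\in\mathcal{H}^m$ supported in this interval, let $Y$ be uniform on $\{-1,1\}$ and set $X=Yg$. Then $L^*=0$, whereas on those grids $X^{\tau_d}=0$ and every classifier has risk $1/2$.
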